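# Full Settlement and Payment Freezes: A Short Proof of Latent Fragility

Claude

*Autonomous unpublished manuscript*

*Working Paper, January 2027*

*El Kaissi (2026a) finds exact conditions under which banks with scale-family funding needs can sustain both full early settlement and a complete freeze. He also shows that Eisenberg–Noe clearing then predicts only full payment, provided the exposure matrix has spectral radius below one. We prove this theorem from one pointwise inequality and one accounting identity. The proof uses no derivative, best-response formula, matrix series or fixed-point theorem. It also shows that the spectral condition can be dropped when every bank wants a positive reserve. With a small change, it gives exact tests for both equilibria under any nonnegative funding need with finite mean.*

*(JEL C72, D85, G01, G21)*

*Keywords:* financial networks; strategic repayment; payment clearing; coordination failure.

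## I. Introduction

A bank that pays nothing can deviate only by paying more. A bank that pays everything can deviate only by paying less. To decide whether a freeze and full settlement are equilibria, it is therefore enough to compare payments in one direction at each profile.

We use this observation to reprove the main result of El Kaissi (2026a), his Proposition 11 and Corollary 12. That result gives the exact range of opening cash in which the two equilibria coexist. Under a spectral condition on exposures, it adds that mechanical clearing selects full payment uniquely throughout the range. The original proof first solves each bank's problem at every profile by calculus and projection. It obtains mechanical uniqueness from Banach's theorem, in a norm built from a Neumann series.

Our proof has two ingredients. The first is that an extra pound of reserves helps only when the funding need exceeds the reserves already held. This gives one inequality, which proves necessity and sufficiency of both equilibrium tests. The second is that every pound left unpaid is a pound some creditor misses. If banks can meet their debts at full receipts, none passes on more than it misses under mechanical clearing. The totals agree, so each passes on exactly what it misses. A nonzero shortfall would then be an eigenvector with eigenvalue one.

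Both ingredients are classical. The quantile rule for reserves goes back to Edgeworth (1888) and Arrow, Harris and Marschak (1951). Our inequality is the subgradient inequality for the positive part, which underlies the description of quantiles as minimisers (Koenker and Bassett, 1978; Rockafellar and Uryasev, 2002). The summation adapts the argument by which Eisenberg and Noe (2001) show that equity is the same at all clearing vectors. Massai, Como and Fagnani (2022) and Calafiore, Fracastoro and Proskurnikov (2021) give exact uniqueness criteria for mechanical clearing, and we claim no new criterion of that kind. None of these results is assumed below.

The model and the coexistence conditions are El Kaissi's. Two sequels restate the conditions, again after deriving the full best response (El Kaissi, 2026b, Proposition 4; 2026c, Lemma 4). The first sequel already states its shock assumption without a density. Our contribution is the shorter route from the payoffs to the theorem. Appendix A contains all proofs.

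## II. The Model

### *A. Obligations, receipts and cash*

The setting is that of El Kaissi (2026a). In a finite set $\mathcal N$ of institutions, $i$ owes $L_{ij}\ge0$ to $j$, with $L_{ii}=0$. Put

$$\bar p_i=\sum_jL_{ij},\qquad \bar z_i=\sum_jL_{ji},\qquad \mathcal A=\{i:\bar p_i>0\}\neq\varnothing .$$

Each active bank $i\in\mathcal A$ pays a fraction $s_i\in[0,1]$ of each of its debts early. Institution $i\in\mathcal N$ then receives $z_i$ and misses $\Delta_i$, where

$$z_i=\sum_{j\in\mathcal A}L_{ji}s_j,\qquad \Delta_i=\bar z_i-z_i=\sum_{j\in\mathcal A}L_{ji}(1-s_j)\ge0 .$$

Opening cash $e_i\in\mathbb R$ may have either sign. Bank $i$ has $a_i=[e_i+z_i]^+$ available. A payment $p$ is *feasible* if $0\le p\le\min\{\bar p_i,a_i\}$, and it leaves the reserve $a_i-p$. None of $z_i$, $\Delta_i$ and $a_i$ depends on $s_i$.

For $i,j\in\mathcal A$, define the surplus at full settlement and the exposure matrix by

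$$\sigma_i=e_i+\bar z_i-\bar p_i,\qquad (M_0)_{ij}=L_{ji}/\bar p_i .$$

The spectral radius $\rho(M_0)$ is the largest modulus of an eigenvalue of $M_0$.

*Definition 1 (Mechanical clearing).* A profile $s$ is a mechanical clearing vector if $\bar p_is_i=\min\{\bar p_i,a_i\}$ for every $i\in\mathcal A$.

For $e\ge0$ this is Eisenberg–Noe clearing.

### *B. Funding risk and payoffs*

After paying, bank $i$ meets a random funding need $\Lambda_i$. An uncovered pound costs $\chi_i>0$ and a deferred pound costs $\delta_i>0$. Given the others' choices, the payoff from a feasible payment $p$ is

$$U_i(p)=-\chi_i\,\mathbb E\big[(\Lambda_i-(a_i-p))^+\big]-\delta_i(\bar p_i-p).\tag{1}$$

A profile $s$ is an *equilibrium* if, for each $i\in\mathcal A$, the payment $\bar p_is_i$ is feasible and maximises $U_i$ among feasible payments.

**Assumption 2 (Scale-family needs).** *For each $i\in\mathcal A$, $\Lambda_i=(\omega_i+\psi_i\Delta_i)Y_i$ with $\omega_i>0$ and $\psi_i\ge0$. The shock $Y_i\ge0$ has finite mean and a law that does not depend on $s$. Its survival function $\bar G_i(y)=\mathbb P(Y_i>y)$ is continuous and strictly decreasing on $[0,\infty)$, with $\bar G_i(0)=1$.*

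The original paper also requires a continuous positive density, which we do not use. Its reserve parameters and reserve target are

$$c_i=\bar G_i^{-1}\big(\min\{1,\delta_i/\chi_i\}\big),\qquad h_i=\omega_ic_i,\qquad \nu_i=\psi_ic_i,\qquad H_i=h_i+\nu_i\Delta_i.\tag{2}$$

All are nonnegative. Each of $c_i$, $h_i$ and $H_i$ is positive exactly when $\delta_i<\chi_i$.

## III. Comparing Two Payments

Fix a bank and the choices of the others, and drop the index $i$. For $r\ge0$, let

$$\theta(r)=\delta-\chi\,\mathbb P(\Lambda>r).$$

This compares the cost of deferring a pound with its insurance value at reserve $r$.

**Lemma 3 (Payment comparison).** *If $\Lambda\ge0$ has finite mean, then for all feasible $p$ and $q$,*

$$U(p)-U(q)\ \ge\ (p-q)\,\theta(a-p).\tag{3}$$

*Under Assumption 2,*

$$\theta(r)\ge0\iff r\ge H\quad(r\ge0),\qquad\qquad \theta(r)\le0\iff r\le H\quad(r>0).\tag{4}$$

Inequality (3) works in both directions. To confirm a proposed payment, call it $p$. To refute it, call it $q$ and let $p$ be a small deviation.

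## IV. Network Equilibrium and Coexistence

### *A. The coexistence theorem*

**Proposition 4 (Coexistence and latent fragility).** *Let Assumption 2 hold.*

*(i) The freeze $s=0$ is an equilibrium exactly when $e_i\le h_i+\nu_i\bar z_i$ for all $i\in\mathcal A$.*

*(ii) Full settlement $s=\mathbf 1$ is an equilibrium exactly when $e_i+\bar z_i\ge\bar p_i+h_i$ for all $i\in\mathcal A$. In particular, this does not depend on the sensitivities $\psi_i$.*

*(iii) Both are equilibria exactly when*

$$\bar p_i-\bar z_i+h_i\ \le\ e_i\ \le\ h_i+\nu_i\bar z_i\qquad\text{for all }i\in\mathcal A.\tag{5}$$

*(iv) Suppose the inequalities in (ii) hold. If $\rho(M_0)<1$, or if $\delta_i<\chi_i$ for all $i\in\mathcal A$, then $\mathbf 1$ is the unique mechanical clearing vector.*

The upper bound in (5) minus the lower bound equals $(1+\nu_i)\bar z_i-\bar p_i$. A larger $\nu_i$ weakly raises the upper bound and leaves the lower bound fixed.

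Parts (i)–(iii) are Proposition 11 of El Kaissi (2026a). Together with the spectral case of (iv), they give his Corollary 12: a freeze can be an equilibrium although mechanical clearing admits only full payment. The second case of (iv) places no restriction on the network. It covers closed systems, in which $\rho(M_0)=1$.

### *B. What the proof removes*

Table 1 compares the two arguments, starting each from the payoff (1). The original argument is already short once its Propositions 4 and 8 are available. The saving comes from needing neither.

**Table 1. Steps from the payoff to the theorem**

| Step | El Kaissi (2026a) | This paper |
|---|---|---|
| Shape of the payoff | Integral formula, two derivatives, strict concavity | Inequality (3) |
| Best response at every profile | First-order condition, projection, reduction to a clipped formula | Not needed |
| The two equilibrium tests | Substitution into that formula | Inequality (3) at $0$ and $\mathbf 1$ |
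| Mechanical uniqueness | Lipschitz bound, Neumann series, weighted norm, Banach's theorem | One finite sum |

The original tools also serve results that we do not reprove, such as geometric convergence of best-response iteration.

### *C. Two by-products*

Neither of the next two results is used to prove Proposition 4. The first shows that Lemma 3 also yields the repayment rule in Proposition 4 of El Kaissi (2026a).

**Corollary 5 (The repayment rule).** *Under Assumption 2, at every profile of the other banks, the unique optimal payment of bank $i$ is $\min\{\bar p_i,[e_i+z_i-H_i]^+\}$.*

The second removes the scale family. It allows atoms, bounded needs and ties between optimal payments.

**Proposition 6 (General funding needs).** *Replace Assumption 2 by the requirement that each $\Lambda_i\ge0$ has finite mean, with a law that may depend in any way on the other banks' choices. Write $\Lambda_i^0$ and $\Lambda_i^1$ for the needs at $s=0$ and $s=\mathbf 1$.*

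*(i) The freeze is an equilibrium exactly when each $i\in\mathcal A$ has $e_i\le0$ or $\chi_i\,\mathbb P(\Lambda_i^0\ge e_i)\ge\delta_i$.*

*(ii) Full settlement is an equilibrium exactly when each $i\in\mathcal A$ has $\sigma_i\ge0$ and $\chi_i\,\mathbb P(\Lambda_i^1>\sigma_i)\le\delta_i$.*

Funding risk thus enters the coexistence question through two tail probabilities per bank.

## V. Conclusion

The coexistence conditions follow from comparing each bank's proposed payment with its alternatives at two profiles. Under either hypothesis of Proposition 4(iv), unique mechanical clearing follows from adding up arrears. The scale family serves only to express the two tests through the reserve parameters $h_i$ and $\nu_i$.

## Appendix A: Proofs

### *A. The coexistence theorem*

*Proof of Lemma 3.* For real $u$ and $v$,

$$v^+-u^+\ \ge\ (v-u)\,\mathbf 1_{\{u>0\}},\tag{A.1}$$

because $v^+\ge v\mathbf 1_{\{u>0\}}$ and $u^+=u\mathbf 1_{\{u>0\}}$. Put $u=\Lambda-(a-p)$ and $v=\Lambda-(a-q)$. Taking expectations gives

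$$U(p)-U(q)=\chi\,\mathbb E[v^+-u^+]+\delta(p-q)\ \ge\ (p-q)\,\theta(a-p).$$

Under Assumption 2, $\theta$ is strictly increasing on $[0,\infty)$. By (2), $\theta(H)=\delta-\min\{\chi,\delta\}$, which is nonnegative and vanishes if $H>0$. This gives (4). ∎

*Proof of Proposition 4.* In (i) and (ii) we test one bank at a time, using (3) and (4).

(i) At $s=0$ we have $a=e^+$ and $H=h+\nu\bar z$. We show that paying zero is optimal exactly when $e\le H$.

- If $e\le0$, zero is the only feasible payment.
- If $0<e\le H$, then $U(0)-U(q)\ge-q\,\theta(e)\ge0$ for every feasible $q$.
- If $e>H$, take $0<\varepsilon<\min\{\bar p,e-H\}$. Then $\varepsilon$ is feasible and $U(\varepsilon)-U(0)\ge\varepsilon\,\theta(e-\varepsilon)>0$.

(ii) At $s=\mathbf 1$ we have $a=[\bar p+\sigma]^+$ and $H=h$. We show that paying $\bar p$ is feasible and optimal exactly when $\sigma\ge h$.

- If $\sigma<0$, the payment $\bar p$ is infeasible.
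- If $\sigma\ge h$, it is feasible, and $U(\bar p)-U(q)\ge(\bar p-q)\,\theta(\sigma)\ge0$ for every feasible $q$.
- If $0\le\sigma<h$, take $0<\varepsilon<\min\{\bar p,h-\sigma\}$. Then $\bar p-\varepsilon$ is feasible and $U(\bar p-\varepsilon)-U(\bar p)\ge-\varepsilon\,\theta(\sigma+\varepsilon)>0$.

(iii) This is the conjunction of (i) and (ii).

(iv) Since $\sigma_i\ge h_i\ge0$, the profile $\mathbf 1$ clears. Let $s$ be any mechanical clearing vector. For $i\in\mathcal A$ we have $a_i\ge e_i+z_i=\bar p_i+\sigma_i-\Delta_i$, so

$$\bar p_i(1-s_i)=[\bar p_i-a_i]^+\ \le\ [\Delta_i-\sigma_i]^+\ \le\ \Delta_i.\tag{A.2}$$

Total arrears equal total missed receipts:

$$\sum_{i\in\mathcal A}\bar p_i(1-s_i)=\sum_{i\in\mathcal N}\Delta_i\ \ge\ \sum_{i\in\mathcal A}\Delta_i .$$

Hence equality holds throughout (A.2) for every $i\in\mathcal A$. Dividing by $\bar p_i$ gives

$$\mathbf 1-s=M_0(\mathbf 1-s).$$

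If $\rho(M_0)<1$, one is not an eigenvalue of $M_0$, so $s=\mathbf 1$. If instead every $\delta_i<\chi_i$, then every $\sigma_i\ge h_i>0$. The equality $[\Delta_i-\sigma_i]^+=\Delta_i$ then forces $\Delta_i=0$, and again $s=\mathbf 1$. ∎

### *B. The by-products*

*Proof of Corollary 5.* The payment $p^*=\min\{\bar p,[e+z-H]^+\}$ is feasible because $H\ge0$. Let $q\ne p^*$ be feasible. Then $a>0$, so $a=e+z$.

If $q<p^*$, then $p^*>0$ and so $a-p^*\ge H$. If $q>p^*$, then $p^*<\min\{\bar p,a\}$ and so $0<a-p^*\le H$. In both cases (3) and (4) give $U(p^*)\ge U(q)$.

Now let $m=(p^*+q)/2$. The reserve $a-m$ is strictly above $H$ in the first case and strictly below $H$ in the second. Thus $U(m)-U(q)\ge(m-q)\,\theta(a-m)>0$, and $q$ is not optimal. ∎

*Proof of Proposition 6.* (i) Inequality (A.1) also holds with $\mathbf 1_{\{u\ge0\}}$, for the same reason. So (3) holds with $\theta$ replaced by the left-continuous function $\tilde\theta(r)=\delta-\chi\,\mathbb P(\Lambda^0\ge r)$.

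If $e\le0$, only zero is feasible. Let $e>0$. If $\tilde\theta(e)\le0$, then $U(0)-U(q)\ge-q\,\tilde\theta(e)\ge0$ for every feasible $q$. If $\tilde\theta(e)>0$, then $U(\varepsilon)-U(0)\ge\varepsilon\,\tilde\theta(e-\varepsilon)>0$ for small $\varepsilon>0$.

(ii) Full payment is feasible exactly when $\sigma\ge0$, so assume this. The function $\theta(r)=\delta-\chi\,\mathbb P(\Lambda^1>r)$ is right-continuous. If $\theta(\sigma)\ge0$, then $U(\bar p)-U(q)\ge(\bar p-q)\,\theta(\sigma)\ge0$ for every feasible $q$. If $\theta(\sigma)<0$, then $U(\bar p-\varepsilon)-U(\bar p)\ge-\varepsilon\,\theta(\sigma+\varepsilon)>0$ for small $\varepsilon>0$. ∎
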